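# Machine-Learning Aided Peer Prediction, Corrected and Simplified

Claude

*Autonomous unpublished manuscript*

A principal who buys labels that she cannot check may score each worker against a classifier trained on the other workers' reports. The main theorem of Liu and Chen (EC 2017) asserts that one such mechanism, MLP, makes truthful reporting a strict Bayesian Nash equilibrium under weak learnability conditions.

We reduce the equilibrium analysis to a single inequality. It shows that **the theorem is false as printed**, even for a perfect classifier and known error rates, and that no fixed loss function rescues it. We then prove the same conclusion, with no added hypothesis, for MLP run with a centered loss. The proof is a short covariance computation and gives an explicit sample size.

## 1 INTRODUCTION

In information elicitation without verification, a principal pays for answers that she cannot compare with the truth. Peer prediction compares the answers with one another, which usually means buying several labels per task. Liu and Chen [4] proposed to save this cost by letting a classifier play the peer. Their mechanism trains the classifier with a noise-corrected loss and uses such a loss again to pay the worker.

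Their main result [4, Theorem 4.2] claims that this mechanism is strictly truthful. The argument compares a worker's four pure strategies through three inequalities and an identity, after passing to the limit in the estimates. We start instead from the fact that every function of a report in $\{-1,+1\}$ is affine. Only its slope affects incentives, and the noise correction merely rescales that slope. This yields three results.

1. **The original mechanism.** The sign of one number decides whether MLP is truthful in the limit (Theorem 4.1). That number can be negative under the hypotheses of [4], so the printed statement cannot be proved.
2. **The corrected theorem.** After we center the loss, using one withheld task, MLP is strictly truthful on every instance that [4] allows (Theorem 4.4). It also has no permutation equilibrium.
3. **No estimates are needed.** The same proof gives truthfulness without error rates, priors or repeated assignments (Theorem 5.1).

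Section 2 sets up the model, and Section 3 gives two elementary lemmas. Section 4 contains the main results. Section 5 removes the estimation step, and Section 6 concludes.

### 1.1 Related work

Paying for agreement is well known to fail when a worker expects to be in the minority; see [2] and Section 7 of [4]. We show that MLP has the same defect. Our remedy, subtracting agreement on an unrelated task, is the idea of Dasgupta and Ghosh [1], extended by Shnayder et al. [12]. Liu and Wei [7] use it to elicit classifiers. Schoenebeck and Yu [11] learn peer prediction scores by empirical risk minimization.

The noise-corrected loss is due to Natarajan et al. [9]. Splitting a loss into even and odd parts appears in Patrini et al. [10]. Our training objective is equivalent to the balanced error and to the 0-1 peer loss. Its robustness to label noise, which we rederive in one line, is due to Menon et al. [8] and Liu and Guo [5].

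Closest in purpose is an appendix to the arXiv version of Liu, Wang and Chen [6]. It proposes scoring against a classifier after estimating that classifier's own error rates, a step we do not need. We know of no earlier correction or second proof of the theorem of [4].

## 2 PROBLEM FORMULATION

There are $N$ tasks $(\mathbf x_j,y_j)$, drawn independently from a distribution $\mathcal D$, with labels $y_j\in\{-1,+1\}$. The principal sees the features $\mathbf x_j$ and knows the class probabilities $\mathcal P_+,\mathcal P_->0$. Put $\mu=\mathbb E[y]=\mathcal P_+-\mathcal P_-$.

### 2.1 Agent model

Each worker receives one task, and some tasks may be given to two workers. We write $\mathbf x_i$ for the task of worker $i$. He observes $\tilde y_i$, which is the true label flipped with probability $p_+$ if $y_i=+1$ and $p_-$ if $y_i=-1$. Given the labels, flips are independent of each other and of the features. The rates satisfy $p_\pm>0$ and $p_++p_-<1$. With $\delta=1-p_+-p_-$ and $b=p_--p_+$, we have

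$$\mathbb E[\tilde y\mid \mathbf x,y]=\delta y+b,\qquad \nu:=\mathbb E[\tilde y]=\delta\mu+b. \tag{1}$$

A strategy maps the observation $\tilde y_i$ to a possibly random report $\hat y_i\in\{-1,+1\}$.

### 2.2 The principal's design objective

A mechanism is *strictly truthful* if, when all other workers are truthful, each worker strictly prefers to report $s$ after observing $s$, for both values of $s$. Truthful reporting is then a strict Bayesian Nash equilibrium (BNE). Mixed deviations are covered by linearity.

As in the proof in [4], a worker's expectations average over his feature vector. Equation (2) of that paper also conditions on $\mathbf x_i$, but for a worker who knows $\mathcal D$ this reading makes the goal unattainable in general. Indeed, if $y$ is a function of $\mathbf x$, then given $\mathbf x_i$ his observation is independent of every other input to the mechanism. He therefore ranks the two reports identically after both observations. This resembles the cheap-signal problem of Gao et al. [3]. Example 4.2 below refutes the printed theorem under either reading.

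The **ML elicitability conditions** of [4] are as follows.

1. The principal knows a class $\mathcal F$ of $\pm1$-valued classifiers with VC dimension at most $d$, where $1\le d<\infty$.
2. A minimizer $f^*\in\mathcal F$ of the 0-1 risk has risk $R^*<1/2$.
3. Its class-conditional errors $e_\pm=\Pr(f^*(\mathbf x)\ne y\mid y=\pm1)$ are at most $1/2$.

## 3 OUR APPROACH

### 3.1 One inequality for all deviations

**Lemma 3.1.** *Suppose worker $i$ is paid $U+\hat y_iZ$, where $U$ and $Z$ are bounded random variables unaffected by his report. He strictly prefers the truth after both observations if and only if*

$$\mathbb E[\tilde y_iZ]>\big|\mathbb E[Z]\big|. \tag{2}$$

*If the opposite strict inequality holds, he strictly prefers to lie after some observation.*

*Proof.* Reporting $s$ instead of $-s$ gains $2sZ$. Since $2s\,\mathbb 1(\tilde y_i=s)=\tilde y_i+s$,

$$\Pr(\tilde y_i=s)\;\mathbb E[2sZ\mid\tilde y_i=s]=\mathbb E[\tilde y_iZ]+s\,\mathbb E[Z]. \tag{3}$$

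Both observations have positive probability. Take the minimum over $s=\pm1$. ∎

### 3.2 Learning with noisy labels

Given estimates $\tilde p_\pm$, put $\tilde\delta=1-\tilde p_+-\tilde p_-$ and $\tilde b=\tilde p_--\tilde p_+$. The surrogate [9] of a loss $l$ is

$$\tilde\varphi(t,y)=\frac{(1-\tilde p_{-y})\,l(t,y)-\tilde p_y\,l(t,-y)}{\tilde\delta}.$$

Every loss can be written as $l(t,y)=A(t)-yD(t)$, where $D(t)=\tfrac12\big(l(t,-1)-l(t,+1)\big)$.

**Lemma 3.2.** $\ \tilde\varphi(t,y)=A(t)-D(t)\,(y-\tilde b)/\tilde\delta$.

*Proof.* The numerator of $\tilde\varphi$ is $\tilde\delta A(t)-D(t)\,y\,(1+\tilde p_y-\tilde p_{-y})$, and $y(\tilde p_y-\tilde p_{-y})=-\tilde b$. ∎

Our only outside tool is the standard VC bound [13, Theorem 8.3.23], with the usual measurability conventions. There is an absolute constant $c_0$ such that, for i.i.d. $z,z_1,\dots,z_n$ and any class $\mathcal H$ of $\pm1$-valued functions with VC dimension at most $d$,

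$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{j=1}^n h(z_j)-\mathbb E\,h(z)\Big|\le c_0\sqrt{d/n}. \tag{4}$$

We use it only to analyze training, whose success is a hypothesis of the theorem in [4].

## 4 MECHANISM AND RESULTS FOR ELICITING TRUTHFUL REPORTS

We first determine when the original mechanism works, and then repair it.

> **MECHANISM 1: MLP with loss $l$** [4]
>
> For worker $i$, let $J$ be the set of tasks other than his own.
> 1. Estimate the error rates $\tilde p_\pm$ from the reports on $J$.
> 2. Choose $f\in\mathcal F$ minimizing $\sum_{j\in J}\tilde\varphi(f(\mathbf x_j),\hat y_j)$, using one report per task.
> 3. If $\tilde\delta<0$, replace $\tilde p_\pm$ by $1-\tilde p_\pm$.
> 4. Pay $-\tilde\varphi(f(\mathbf x_i),\hat y_i)$.

A separate rule in [4] handles $\tilde\delta=0$. That case does not arise below.

**Assumption 1** (from [4]). *Suppose the other workers are all truthful or all flip their observations. As $N$ grows:*

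1. *the estimates $\tilde p_\pm$ are within $\epsilon$ of the error rates of the reports, where $\epsilon\to0$;*
2. *the estimated surrogate converges in probability to the exact one;*
3. *the 0-1 risk of $f$ converges in probability to $R^*$.*

Theorem 4.2 of [4] claims that the ML elicitability conditions and Assumption 1 make Mechanism 1 strictly truthful for large $N$.

### 4.1 When is the original mechanism truthful?

The argument in [4] substitutes $f^*$ for $f$ in the limit. This step relies on the convergence

$$\Pr\big(f(\mathbf x_i)\ne y_i\mid y_i=\pm1\big)\to e_\pm, \tag{5}$$

which we grant for the next theorem. Our main theorem will not need it.

**Theorem 4.1.** *Suppose Assumption 1(1) and (5) hold, and let*

$$\Gamma=\mathbb E\big[\tilde y\,D(f^*(\mathbf x))\big]-\big|\mathbb E\,D(f^*(\mathbf x))\big|.$$

*For all large $N$, Mechanism 1 is strictly truthful if $\Gamma>0$, and truthful reporting is not a BNE if $\Gamma<0$.*

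*Proof.* By Lemma 3.2, the payment has slope $Z=D(f(\mathbf x_i))/\tilde\delta$. We have $|\tilde\delta-\delta|\le2\epsilon\to0$. By (5), the law of $(f(\mathbf x_i),\tilde y_i)$ tends to that of $(f^*(\mathbf x),\tilde y)$. Hence $\mathbb E[\tilde y_iZ]-|\mathbb E Z|\to\Gamma/\delta$, and Lemma 3.1 applies. ∎

For the usual losses $l(t,y)=\psi(ty)$ with $\psi(1)<\psi(-1)$, the function $D$ is a positive multiple of $t$ on $\{-1,+1\}$. By (3), the condition $\Gamma>0$ then says that $\Pr(f^*(\mathbf x)=s\mid\tilde y=s)>1/2$ for both $s$. This is the familiar condition for output agreement, and ML elicitability does not imply it.

In the next two results, $\mathbf x\in\{-1,+1\}$ and $\mathcal F$ consists of all four classifiers. The identity will be the unique risk minimizer. Assumption 1(3) thus forces $\Pr(f=f^*)\to1$, which gives (5).

**Example 4.2 (the printed theorem fails).** Let $\mathbf x=y$, $\mathcal P_+=4/5$ and $p_+=p_-=1/3$. The classifier $f^*$ is perfect, so the ML elicitability conditions hold. Take the convex, classification-calibrated loss $l(t,y)=\frac12\max(0,1-ty)$.

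Assumption 1 holds, for instance, when the principal uses the exact rates. Items 1 and 2 are then trivial. By (1) and Lemma 3.2, each term in Step 2 is an unbiased estimate of the 0-1 risk, so item 3 follows from the law of large numbers.

However, $\Gamma=\frac12(\frac13-\frac35)<0$. Concretely, the mechanism pays $1$ for matching the classifier and $-2$ otherwise. The limiting expected payments are:

| Strategy | Truthful | Always $+1$ | Always $-1$ | Always flip |
|---|---|---|---|---|
| Payment | $0$ | $2/5$ | $-7/5$ | $-1$ |

Always reporting $+1$ beats the truth. The faulty step in [4] is its inequality (10), which asserts that flipping pays less than both constant reports.

Choosing a different loss, even one tailored to the prior and the error rates, does not help.

**Proposition 4.3.** *Fix the error rates and a prior $\mathcal P_+\in(1/3,2/3)$. There are two distributions satisfying the ML elicitability conditions such that, under Assumption 1, no fixed loss makes Mechanism 1 strictly truthful on both for all large $N$.*

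*Proof.* For $\sigma=\pm1$, define $\mathcal D_\sigma$ by setting $\mathbf x=\sigma$ when $y=\sigma$ and drawing $\mathbf x$ uniformly otherwise. Since $\mathcal P_\sigma>\mathcal P_{-\sigma}/2$, the identity is the unique risk minimizer. Its class-conditional errors are $0$ and $1/2$, so the conditions hold. Both numbers

$$m_s=\mathbb E[\mathbf x\mid\tilde y=s]=\sigma\Pr(y=\sigma\mid\tilde y=s),\qquad s=\pm1,$$

are nonzero and have sign $\sigma$.

Let $L$ be the affine function that agrees with $D$ at $\pm1$. Truthfulness requires $\Gamma\ge0$, which by (3) means $L(m_{-1})\le0\le L(m_{+1})$. So $L$ has a zero of sign $\sigma$. If this holds for both $\sigma$, then $L$ has two zeros and vanishes identically. The payment then ignores the report. ∎

### 4.2 Main mechanism

We therefore let the loss depend on the data. Take the linear loss $-ty$ and center both factors:

$$l_\theta(t,y)=-(t-\theta)(y-\mu).$$

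> **MECHANISM 2: Centered MLP**
>
> For worker $i$, fix one other task $k$ in advance and remove it from $J$, leaving $n=N-2$ tasks. Run Mechanism 1 with the loss $l_\theta$, taking $\theta=0$ in Step 2 and $\theta=f(\mathbf x_k)$ in Step 4.

Assumption 1(1) concerns only Step 1 and does not involve the loss. Here it applies to the estimates computed from the $n$ remaining tasks.

**Theorem 4.4 (main theorem).** *Suppose the ML elicitability conditions and Assumption 1(1) hold. Then $\gamma:=4\delta\,\mathcal P_+\mathcal P_-(1-e_+-e_-)$ is positive, and Mechanism 2 is strictly truthful whenever*

$$\epsilon+c_0\sqrt{d/n}<\gamma/8. \tag{6}$$

*In particular, truthful reporting is a strict BNE for all large $N$.*

**Intuition.** Centering the prediction makes the right side of (2) zero and turns the left side into a covariance. Centering the label makes training maximize an estimate of that covariance.

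*Proof.* Let the other workers be truthful. For $g\in\mathcal F$, put $C(g)=\operatorname{Cov}(g(\mathbf x),\tilde y)$. By (1),

$$C(f^*)=\delta\,\mathbb E[f^*(\mathbf x)(y-\mu)]=2\delta\,\mathcal P_+\mathcal P_-\big[(1-2e_+)+(1-2e_-)\big]=\gamma.$$

Both $e_\pm$ are at most $1/2$, and they are not both $1/2$ because $R^*<1/2$. So $0<\gamma\le\delta$. By (6), $|\tilde\delta-\delta|\le2\epsilon<\delta/4$. Thus Step 3 does nothing, and $w\le1/\tilde\delta\le2w$ for $w=4/(5\delta)$. Lemma 3.2 gives

$$-\tilde\varphi(t,y)=(t-\theta)(y-a)/\tilde\delta,\qquad\text{where } a=\tilde\delta\mu+\tilde b. \tag{7}$$

Note that $|a-\nu|=\big|2\mathcal P_-(\tilde p_--p_-)-2\mathcal P_+(\tilde p_+-p_+)\big|\le2\epsilon$.

*Training.* By (7), the classifier $f$ maximizes $\hat C(g)=\frac1n\sum_{j\in J}g(\mathbf x_j)(\tilde y_j-a)$. With $\eta=\sup_{g\in\mathcal F}|\hat C(g)-C(g)|$, we have

$$C(f)\ge\gamma-2\eta,\qquad \mathbb E\,\eta\le\mathbb E|a-\nu|+2c_0\sqrt{d/n}. \tag{8}$$

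The first inequality follows from $\hat C(f)\ge\hat C(f^*)$. For the second, replacing $a$ by $\nu$ changes $\hat C$ by at most $|a-\nu|$. Now use $|\nu|\le1$ and apply (4) to $\mathcal F$ and to the class of products $g(\mathbf x)\tilde y$. The latter also has VC dimension at most $d$, since multiplying by fixed signs only permutes sign patterns.

*Incentives.* By (7), the payment has slope $Z=\big(f(\mathbf x_i)-f(\mathbf x_k)\big)/\tilde\delta$. Condition on the data from $J$, which fix $f$ and $\tilde\delta$. Then $(\mathbf x_i,\tilde y_i)$ and $\mathbf x_k$ are independent fresh samples. Hence $\mathbb E Z=0$ and

$$\mathbb E[\tilde y_iZ]=\mathbb E\big[C(f)/\tilde\delta\big]\ \ge\ w\,(\gamma-4\,\mathbb E\,\eta)\ \ge\ w\big(\gamma-8\epsilon-8c_0\sqrt{d/n}\big)\ >\ 0.$$

Lemma 3.1 completes the proof. ∎

The centered mechanism also has the property claimed in [4, Theorem 4.3].

**Corollary 4.5.** *Under the hypotheses of Theorem 4.4, including (6), it is not a BNE for every worker to flip his observation.*

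*Proof.* Suppose the others flip, so that $\tilde p_\pm$ is within $\epsilon$ of $1-p_\pm$. The substitution $(\hat y_j,\tilde p_\pm)\mapsto(-\hat y_j,1-\tilde p_\pm)$ negates $\hat y_j$, $\tilde b$ and $\tilde\delta$. By Lemma 3.2, it leaves the objective of Step 2 unchanged. Step 3 makes the same substitution in the rates before payment. Worker $i$ is therefore paid as in a run with truthful peers and $\epsilon$-accurate estimates. By the preceding proof, he strictly prefers the truth. ∎

**Remark (keeping the original training).** If (5) is granted, Step 2 may keep its original loss, and only the payment needs centering. The proof then needs no learning theory: $\mathbb E Z=0$ and $\mathbb E[\tilde y_iZ]\to\gamma/\delta>0$.

We centered the training loss because Assumption 1(3) does not imply (5). For example, if $\mathcal P_+=3/4$ and $e_\pm=1/4$, the constant classifier $+1$ has the same risk as $f^*$ but carries no information.

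## 5 DISPENSING WITH THE ERROR RATES

In (7), the estimated rates supply only a positive scale and an approximation $a$ to the mean observation $\nu$. The average report approximates $\nu$ directly.

> **MECHANISM 3: Centered MLP without estimation**
>
> Assign each task once. For worker $i$, choose $k$ and $J$ as in Mechanism 2.
> 1. Let $a$ be the average report on $J$.
> 2. Choose $f\in\mathcal F$ maximizing $\sum_{j\in J}f(\mathbf x_j)(\hat y_j-a)$.
> 3. Pay $\hat y_i\big(f(\mathbf x_i)-f(\mathbf x_k)\big)$.

**Theorem 5.1.** *Under the ML elicitability conditions alone, Mechanism 3 is strictly truthful whenever $n>(2+4c_0\sqrt d)^2/\gamma^2$.*

*Proof.* With truthful peers, $\mathbb E|a-\nu|\le\sqrt{\operatorname{Var}(a)}\le1/\sqrt n$, and (8) holds as before. The slope $Z=f(\mathbf x_i)-f(\mathbf x_k)$ has mean zero, and

$$\mathbb E[\tilde y_iZ]=\mathbb E\,C(f)\ge\gamma-(2+4c_0\sqrt d)/\sqrt n>0.$$

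Apply Lemma 3.1. ∎

We do not claim Corollary 4.5 for this mechanism, since that result uses the estimated rates to detect flipping.

## 6 DISCUSSIONS AND CONCLUSION

The central claim of Liu and Chen stands: under their conditions, a classifier trained on other workers' reports can replace a peer. Their payment rule does not achieve this in general, because correcting a loss for label noise only rescales a worker's incentives. Centering does achieve it, and reduces the equilibrium analysis to the positivity of one covariance.

Our guarantees concern strategies that depend on the observed label. As Section 2.2 shows, handling workers who know $\mathcal D$ and also act on the features requires a different model or further assumptions.
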